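\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Bensoussan--Graber--Yam Theorem\\ on the Bellman Equation on Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bensoussan, Graber and Yam showed that the value function of a stochastic control problem on the Hilbert space of square integrable random variables is a classical solution of a second order Bellman equation. We give a short proof under their hypotheses. The control is the drift and has quadratic cost, the noise is additive and may be degenerate, and the running and terminal costs are law invariant, with bounded Hessians that are H\"older continuous in operator norm. A smallness condition, in which we correct a misprint, makes the problem strongly convex. After rescaling time, we minimize over one fixed Hilbert space, with the square root of the horizon as a parameter. The formula for the Hessian of a minimum gives all the required regularity, and at horizon zero the same formula is the Bellman equation. No forward-backward system is estimated or differentiated.
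\end{abstract}

\maketitle

\section{INTRODUCTION}

This paper gives a short proof of the main theorem of Bensoussan, Graber and Yam \cite[Theorem 7.2]{BGY}. The theorem concerns a control problem whose state is a square integrable random variable, and asserts that the value function has a H\"older continuous time derivative and solves the Bellman equation. We keep the setting of \cite{BGY}: a quadratic cost on the drift, additive noise, and law invariant costs with bounded, H\"older continuous Hessians. The costs are convex or, more generally, semiconvex with a small enough horizon; this last condition is misprinted in \cite{BGY}, see Remark \ref{rem:misprint}. Problems of this kind come from mean field type control and from potential mean field games \cite{BFY,LL}, through Lions' device of replacing a probability measure by a random variable with that law \cite[Chapter 5]{CD}.

The problem without noise was solved on Hilbert space by Bensoussan and Yam \cite{BY}. With noise, the spaces of admissible states and controls change with the initial time. The proof in \cite{BGY} deals with this through the forward-backward system of optimality conditions. It bounds the solution, estimates its dependence on the initial state and time, builds the Hessian of the value function from an auxiliary linear quadratic problem, and then compares such problems at different initial times. The later papers \cite{BGY2,BTY} use a different lifting, and also rest on a forward-backward system and its derivatives. The PDE method of \cite{BHY} requires nondegenerate noise. These later papers admit costs outside the class of \cite{BGY}, which is narrow \cite[Appendix A]{GM}, and we do not reprove their results.

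Our argument has one main step. Write the horizon as $\theta^2$ and rescale time to $[0,1]$. The cost becomes a function $\Phi(X,\theta,a)$ of the initial state $X$, the number $\theta$, and a control $a$ in a fixed Hilbert space. It is strongly convex in $a$, and as smooth as the data in all three variables, \emph{including at $\theta=0$}. By the implicit function theorem, its minimum over $a$ has Hessian
\[
\Phi_{pp}-\Phi_{pa}\Phi_{aa}^{-1}\Phi_{ap},\qquad p=(X,\theta).
\]
This gives the regularity in state and time at once, in place of the estimates of \cite[Sections 5, 6 and 7.1]{BGY}. At $\theta=0$, the $\theta\theta$ entry of the same expression is twice the Bellman operator applied to the terminal cost. The optimality principle then yields the equation.

The ingredients have earlier sources. Buckdahn, Cannarsa and Quincampoix \cite{BCQ} introduced a linear change of time to prove Lipschitz continuity and semiconcavity of value functions away from the terminal time; see also \cite{BHL}. The Hessian formula is classical in parametric optimization \cite{BS}. Viewing the Bellman operator as the generator of the optimality principle goes back to Nisio \cite{Nisio}. The convexity estimate, and the observation that extra initial information does not lower the cost, come from \cite[Propositions 4.2 and 5.1]{BGY}. Our contribution is to combine these in the variable $\theta$, so that a single lemma gives both the regularity and the equation. Every lemma that we use is proved below.

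Sections \ref{sec:formalism} and \ref{sec:problem} set up the problem, and Sections \ref{sec:value} and \ref{sec:main} prove the theorem. Two complements follow: uniqueness among equally smooth law invariant solutions and, when the costs have bounded H\"older third derivatives, the master equation of \cite[Theorem 8.1]{BGY}.

\section{FUNCTIONALS OF RANDOM VARIABLES}\label{sec:formalism}

\subsection{NOTATION}
The probability space $(\Omega,\mathcal A,\mathbb P)$ carries a filtration $(\cF^t)_{0\le t\le T}$, an $\cF^t$-Wiener process $w$ in $\R^n$, and a standard Gaussian vector $N$ in $\R^n$ independent of $\cF^T$. In particular it is atomless. We put $\cW_t^s=\sigma(w(\tau)-w(t),\ t\le\tau\le s)$, and complete all $\sigma$-fields. Let $\cH=L^2(\Omega;\R^n)$, with inner product $((X,Y))=\E[X\cdot Y]$ and norm $\|\cdot\|$. The same symbols are used on other probability spaces.

Fix $0<\delta\le1$. Let $\cC$ be the class of twice Fr\'echet differentiable $G:\cH\to\R$ such that, for some $C$ and all $X,X'$,
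\begin{equation}\label{eq:class}
\|D^2G(X)\|\le C,\qquad \|D^2G(X)-D^2G(X')\|\le C\|X-X'\|^\delta
\end{equation}
in operator norm. Given this continuity, G\^ateaux derivatives would define the same class.

\subsection{LAW INVARIANCE}
We call $G$ \emph{law invariant} if $G(X)$ depends only on the law of $X$. Every law with a finite second moment is realized in $\cH$, so such a $G$ is defined on the $L^2$ space of any probability space. The measurability assertion in the next lemma is due to Lions; see \cite[Proposition 5.25]{CD}, and \cite{AJ,WZ} for other elementary proofs.

\begin{lem}\label{lem:lift}
Let $G\in\cC$ be law invariant. On the $L^2$ space of any probability space, $G$ is twice Fr\'echet differentiable, the bounds \eqref{eq:class} and any lower bound $D^2G\ge-\kappa I$ remain valid, and $DG(X)$ is $\sigma(X)$-measurable.
\end{lem}

\begin{proof}
Take a finite dimensional subspace of the new $L^2$ space, and realize the joint law of a basis in $\cH$. This embeds the subspace in $\cH$ by a linear isometry that preserves laws, and hence preserves $G$. Therefore the first and second directional derivatives of $G$ exist. Their linearity in each direction, their bounds and the Taylor remainder estimates involve only finitely many vectors at a time, so they carry over from $\cH$ with the same constants. This proves the assertions on smoothness.

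Now let $\E[Z\,|\,X]=0$. On an extension of the space, take $Z_1=Z,Z_2,\dots$ independent and identically distributed conditionally on $X$. They are orthogonal and have equal norms. By law invariance, $((DG(X),Z_i))=\frac{d}{d\epsilon}G(X+\epsilon Z_i)|_{\epsilon=0}$ does not depend on $i$, so it is zero by Bessel's inequality. Thus $DG(X)$ is orthogonal to every such $Z$, which means that it is $\sigma(X)$-measurable.
\end{proof}

Let $\sigma$ be a fixed $n\times n$ matrix. For $G$ as in the lemma, and standard Gaussian vectors $N,N'$ each independent of $X$, we obtain
\begin{equation}\label{eq:gauss}
((DG(X),\sigma N'))=0,\qquad ((D^2G(X)\sigma N',\sigma N'))=((D^2G(X)\sigma N,\sigma N)).
\end{equation}
For the second identity, differentiate $G(X+\epsilon\sigma N')=G(X+\epsilon\sigma N)$ twice in $\epsilon$.

\section{THE STOCHASTIC CONTROL PROBLEM}\label{sec:problem}

\subsection{FORMULATION AND ASSUMPTIONS}
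Let $\lambda>0$ and let $X\in\cH$ be $\cF^t$-measurable. A control is a process $v\in L^2(t,T;\cH)$ adapted to $\sigma(X)\vee\cW_t^s$. The state, the cost and the value function are
\begin{gather*}
X(s)=X+\int_t^sv(\tau)\,d\tau+\sigma(w(s)-w(t)),\\
J_{X,t}(v)=\int_t^T\Big(\frac\lambda2\|v(s)\|^2+F(X(s))\Big)ds+F_T(X(T)),\qquad V(X,t)=\inf_vJ_{X,t}(v).
\end{gather*}
We assume throughout:
\begin{itemize}
\item[(A1)] $F$ and $F_T$ belong to $\cC$.
\item[(A2)] $D^2F\ge-c'I$ and $D^2F_T\ge-c'_TI$, where $c',c'_T\ge0$ and $\lambda_T:=\lambda-c'_TT-\frac12c'T^2>0$.
\item[(A3)] $F$ and $F_T$ are law invariant.
\end{itemize}
Conditions (A1) and (A2) are (6.1), (6.4) and (4.7) of \cite{BGY}, and (A3) is part of the definition (3.6) of the cost there. That paper also assumes that the gradients at $Y$ are $\sigma(Y)$-measurable. Should one wish to assume this in place of (A3), nothing changes: Appendix \ref{app} shows that, under (A1), it implies (A3). The measurability assumption of \cite{BGY} on the Hessians is not needed.

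\begin{rem}\label{rem:misprint}
In \cite[(4.7)]{BGY} the constants $c'$ and $c'_T$ are printed in each other's place. The form given in (A2) is the one used in Appendix C of that paper, and the theorem is false with the printed form. Indeed, the data $T=1$, $\lambda=3$, $F=0$, $F_T(X)=-2\|X\|^2$ satisfy the printed condition with $c'=0$ and $c'_T=4$, but large constant controls give $V(0,0)=-\infty$.
\end{rem}

A control is a nonanticipating function of $X$ and the increments of $w$. By (A3), therefore, $V(X,t)$ depends only on $t$ and the law of $X$, and not on the probability space. We use this to define $V(X,t)$ for every square integrable $X$: one solves the problem with any Wiener process independent of $X$, extending the space if necessary. In particular, $V$ is defined on all of $\cH\times[0,T]$.

\subsection{THE OPTIMALITY PRINCIPLE}

\begin{prop}\label{prop:dpp}
Assume {\rm(A1)--(A3)}. On any probability space, let $w$ be a Wiener process whose increments after time $t$ are independent of a $\sigma$-field $\cG$, and let $X$ be square integrable and $\cG$-measurable. Then $V(X,t)$ is finite and, for $t\le s\le T$,
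\begin{equation}\label{eq:dpp}
V(X,t)=\inf_v\Big\{\int_t^s\Big(\frac\lambda2\|v(\tau)\|^2+F(X(\tau))\Big)d\tau+V(X(s),s)\Big\},
\end{equation}
where $v$ ranges over the square integrable processes adapted to $\cG\vee\cW_t^\tau$.
\end{prop}

\begin{proof}
First let $s=T$, and consider $J=J_{X,t}$ on this larger space of controls. Since $\|\int_t^\tau b\|^2\le(\tau-t)\int_t^T\|b\|^2$, assumption (A2) gives
\begin{equation}\label{eq:convex}
D^2J(v)(b,b)\ge\lambda\int_t^T\|b\|^2-c'\int_t^T\Big\|\int_t^\tau b\Big\|^2d\tau-c'_T\Big\|\int_t^Tb\Big\|^2\ge\lambda_T\int_t^T\|b\|^2.
\end{equation}
So $J$ has a minimizer $u$ on the closed subspace of controls adapted to $\sigma(X)\vee\cW_t^\tau$, and $J(u)=V(X,t)$. If $Y$ is the state of $u$, then for any $b$ in the larger space
\[
DJ(u)b=\int_t^T\Big(\Big(\lambda u(\tau)+DF_T(Y(T))+\int_\tau^TDF(Y(r))\,dr,\ b(\tau)\Big)\Big)d\tau .
\]
The first entry is $\sigma(X)\vee\cW_t^T$-measurable by Lemma \ref{lem:lift}. Hence $b(\tau)$ may be replaced by
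\[
\E[b(\tau)\,|\,\sigma(X)\vee\cW_t^T]=\E[b(\tau)\,|\,\sigma(X)\vee\cW_t^\tau];
\]
the equality holds because $\cW_\tau^T$ is independent of $\cG\vee\cW_t^\tau$. The new process lies in the subspace, so $DJ(u)b=0$. By convexity, $u$ minimizes $J$ on the larger space too. This is \eqref{eq:dpp} for $s=T$.

For general $s$, fix the control on $[t,s]$. Then $X(s)$ is measurable for $\cG'=\cG\vee\cW_t^s$, and the rest of the control is an arbitrary square integrable process adapted to $\cG'\vee\cW_s^\tau$. By the case just proved, the infimum of the remaining cost is $V(X(s),s)$.
\end{proof}

\section{REGULARITY OF THE VALUE FUNCTION}\label{sec:value}

\subsection{MINIMIZATION WITH A PARAMETER}

\begin{lem}\label{lem:min}
Let $\mathcal P,\cK$ be Hilbert spaces, and let $O\subset\mathcal P$ be open and convex. Let $\Phi(p,a)$ be a $C^2$ function on $\mathcal P\times\cK$ whose Hessian is $\delta$-H\"older on bounded sets. Suppose that $\Phi_{aa}\ge\mu I$ on $O\times\cK$, with $\mu>0$. Then for $p\in O$ the function $\Phi(p,\cdot)$ has a unique minimizer $\hat a(p)$. The minimum $M(p)$ is $C^2$ on $O$, and
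\begin{equation}\label{eq:schur}
DM=\Phi_p,\qquad D^2M=\Phi_{pp}-\Phi_{pa}\Phi_{aa}^{-1}\Phi_{ap},
\end{equation}
with the right hand sides evaluated at $(p,\hat a(p))$. Moreover $D^2M$ is $\delta$-H\"older on bounded subsets of $O$. If $D^2\Phi$ is globally bounded and $\delta$-H\"older, then so is $D^2M$, with constants that depend only on those of $D^2\Phi$ and on $\mu$.
\end{lem}

\begin{proof}
By strong convexity, $\hat a(p)$ exists, is the only zero of $\Phi_a(p,\cdot)$, and satisfies $\mu\|\hat a(p)\|\le\|\Phi_a(p,0)\|$. By the implicit function theorem, $\hat a$ is $C^1$ and $D\hat a=-\Phi_{aa}^{-1}\Phi_{ap}$. The chain rule gives \eqref{eq:schur}. On a bounded convex subset of $O$ the map $\hat a$ is bounded, hence so is $D\hat a$, and $\hat a$ is Lipschitz. Inversion is bounded and Lipschitz on the operators $\ge\mu I$. So every factor in the formula for $D^2M$ is bounded and $\delta$-H\"older on that subset. Under the global hypothesis, $D\hat a$ is bounded on $O$ and the same reasoning applies on all of $O$.
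\end{proof}

\subsection{RESCALING THE HORIZON}
Take the product of $\Omega$ with a space carrying a Wiener process $\beta(r)$, $r\ge0$, in $\R^n$. Let $\cK$ be the Hilbert space of square integrable processes $a(r)$, $0\le r\le1$, adapted to $\mathcal A\vee\sigma(\beta(\rho),\rho\le r)$. Put
\[
\xi_a(r)=\int_0^ra(\rho)\,d\rho+\sigma\beta(r).
\]
For a law invariant $G$, $X\in\cH$ and $\theta\in\R$, define
\begin{equation}\label{eq:Phi}
\begin{split}
\Phi^G(X,\theta,a)&=\frac\lambda2\|a\|_{\cK}^2+\theta^2\int_0^1F(X+\theta\xi_a(r))\,dr+G(X+\theta\xi_a(1)),\\
M^G(X,\theta)&=\inf_{a\in\cK}\Phi^G(X,\theta,a).
\end{split}
\end{equation}
The optimality principle now reads
\begin{equation}\label{eq:scaled}
V(X,t)=M^{V(\cdot,s)}\big(X,\sqrt{s-t}\big),\qquad X\in\cH,\quad 0\le t\le s\le T.
\end{equation}
This is clear for $s=t$. Otherwise let $\theta=\sqrt{s-t}$, and apply \eqref{eq:dpp} with $\cG=\mathcal A$ and the Wiener increments $w(t+\theta^2r)-w(t):=\theta\beta(r)$. The controls are the processes $v(t+\theta^2r)=a(r)/\theta$ with $a\in\cK$. For these, $\int_t^s\|v\|^2=\|a\|_\cK^2$ and $X(t+\theta^2r)=X+\theta\xi_a(r)$, so the braces in \eqref{eq:dpp} equal $\Phi^{V(\cdot,s)}(X,\theta,a)$.

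Suppose now that $G\in\cC$ is law invariant and $D^2G\ge-\kappa I$, with $\kappa\ge0$. By Lemma \ref{lem:lift}, $F$ and $G$ keep their smoothness on the product space. The map $(X,\theta,a)\mapsto X+\theta\xi_a(r)$ is a polynomial of degree two whose coefficients are bounded and continuous in $r$, and it is affine for fixed $\theta$. The chain rule therefore gives two facts:
\begin{itemize}
\item[(i)] $\Phi^G$ is $C^2$ on $\cH\times\R\times\cK$, and its Hessian is $\delta$-H\"older on bounded sets.
\item[(ii)] For fixed $\theta$, its Hessian in $(X,a)$ is globally bounded and $\delta$-H\"older, uniformly for $\theta$ in a bounded set.
\end{itemize}
Also, as in \eqref{eq:convex},
\begin{equation}\label{eq:Phiaa}
\Phi^G_{aa}\ge\big(\lambda-\kappa\theta^2-\tfrac12c'\theta^4\big)I.
\end{equation}

\subsection{SMOOTHNESS IN STATE AND TIME}

\begin{prop}\label{prop:reg}
Under {\rm(A1)--(A3)}, $V(\cdot,t)$ belongs to $\cC$, with a constant in \eqref{eq:class} independent of $t$. For every $R$, each of the functions $\Psi=V,\ D_XV,\ D_X^2V$ satisfies
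\begin{equation}\label{eq:holder}
\|\Psi(X,t)-\Psi(X',t')\|\le C_R\big(\|X-X'\|^\delta+|t-t'|^{\delta/2}\big)
\end{equation}
for $\|X\|,\|X'\|\le R$ and $t,t'\in[0,T]$.
\end{prop}

\begin{proof}
By \eqref{eq:scaled} with $s=T$, we have $V(X,t)=M^{F_T}(X,\sqrt{T-t})$. By (A2) and \eqref{eq:Phiaa}, there is $\theta_0>\sqrt T$ such that $\Phi^{F_T}_{aa}\ge\frac12\lambda_TI$ for $|\theta|<\theta_0$. Lemma \ref{lem:min} with $p=X$ and $\theta$ fixed, together with (ii), gives the first assertion. Lemma \ref{lem:min} with $p=(X,\theta)$ and $O=\cH\times(-\theta_0,\theta_0)$, together with (i), shows that $M^{F_T}$ and its first two derivatives are $\delta$-H\"older on bounded subsets of $O$. Since $|\sqrt{T-t}-\sqrt{T-t'}|\le|t-t'|^{1/2}$, this gives \eqref{eq:holder}.
\end{proof}

\section{MAIN RESULT}\label{sec:main}

\subsection{THE HESSIAN AT HORIZON ZERO}
For $G\in\cC$, define the Bellman operator by
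\[
\cB G(X)=\frac12((D^2G(X)\sigma N,\sigma N))-\frac1{2\lambda}\|DG(X)\|^2+F(X).
\]

\begin{prop}\label{prop:gen}
Assume {\rm(A1)--(A3)}. If $G\in\cC$ is law invariant and $X\in\cH$ is independent of $N$, then
\[
M^G(X,\theta)=G(X)+\theta^2\,\cB G(X)+o(\theta^2)\qquad\text{as }\theta\to0.
\]
\end{prop}

\begin{proof}
Fix $X$ and write $\Phi(\theta,a)=\Phi^G(X,\theta,a)$. Since $D^2G$ is bounded, \eqref{eq:Phiaa} shows that Lemma \ref{lem:min} applies with $p=\theta$ in a small interval around $0$. From \eqref{eq:Phi} and the first identity in \eqref{eq:gauss}, with $N'=\beta(1)$,
\[
\Phi(0,a)=\frac\lambda2\|a\|_\cK^2+G(X),\qquad \Phi_\theta(0,a)=\int_0^1((DG(X),a(r)))\,dr .
\]
Hence $\hat a(0)=0$, and at $(\theta,a)=(0,0)$ we have
\[
\Phi_\theta=0,\qquad\Phi_{aa}=\lambda I,\qquad\Phi_{a\theta}=DG(X),\qquad\Phi_{\theta\theta}=2F(X)+((D^2G(X)\sigma\beta(1),\sigma\beta(1))).
\]
Here $DG(X)$ is viewed as a constant process, which lies in $\cK$ because it is $\sigma(X)$-measurable. By \eqref{eq:schur} and \eqref{eq:gauss}, the first derivative of $M^G(X,\cdot)$ at $0$ vanishes, and the second is $\Phi_{\theta\theta}-\|DG(X)\|^2/\lambda=2\cB G(X)$.
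\end{proof}

\subsection{THE BELLMAN EQUATION}

\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A3)}. For every $X\in\cH$, the function $V(X,\cdot)$ is differentiable on $[0,T]$, and $\Psi=\partial V/\partial t$ satisfies the H\"older estimate \eqref{eq:holder}. For every $X$ independent of $N$, and so for every $\cF^t$-measurable $X$,
\begin{equation}\label{eq:bellman}
\begin{gathered}
\frac{\partial V}{\partial t}(X,t)+\frac12((D_X^2V(X,t)\sigma N,\sigma N))-\frac1{2\lambda}\|D_XV(X,t)\|^2+F(X)=0,\\
V(X,T)=F_T(X).
\end{gathered}
\end{equation}
\end{theorem}

\begin{proof}
Let $X$ be independent of $N$ and let $0<t\le T$. By Proposition \ref{prop:reg}, we may take $G=V(\cdot,t)$ in Proposition \ref{prop:gen}. With \eqref{eq:scaled}, this gives
\[
V(X,t-h)=M^{V(\cdot,t)}(X,\sqrt h)=V(X,t)+h\,\cB V(X,t)+o(h)\qquad\text{as }h\downarrow0.
\]
So $V(X,\cdot)$ has left derivative $-\cB V(X,t)$. By Proposition \ref{prop:reg}, both $V$ and $\cB V$ satisfy \eqref{eq:holder}. A continuous function with a continuous one-sided derivative is $C^1$, and therefore
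\begin{equation}\label{eq:integral}
V(X,t)=F_T(X)+\int_t^T\cB V(X,s)\,ds,\qquad0\le t\le T.
\end{equation}
This proves the theorem for variables independent of $N$. Any pair $(X,X')$ has an $\cF^T$-measurable copy, so differentiability in $t$ and the H\"older estimate extend to all of $\cH$ by law invariance.
\end{proof}

\subsection{UNIQUENESS}
The introduction of \cite{BGY} also announces uniqueness. It follows from the usual verification argument, in a class that contains $V$ by Proposition \ref{prop:reg} and Theorem \ref{thm:main}.

\begin{prop}
Assume {\rm(A1)--(A3)}. Let $U\in C^1(\cH\times[0,T])$ be such that $U(\cdot,t)$ is law invariant and belongs to $\cC$ uniformly in $t$. If $U$ satisfies \eqref{eq:bellman} for all $X$ independent of $N$, then $U=V$.
\end{prop}

\begin{proof}
Let $0<t<T$, let $X$ be $\cF^t$-measurable, and let $v$ be a control that is continuous as a map into $\cH$. Then $X(s+h)-X(s)=hv(s)+\sigma(w(s+h)-w(s))+o(h)$ in $\cH$. By Taylor's formula and \eqref{eq:gauss}, the right derivative of $s\mapsto U(X(s),s)$ is
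\[
\frac{\partial U}{\partial t}+((D_XU,v))+\frac12((D_X^2U\sigma N,\sigma N))=((D_XU,v))+\frac1{2\lambda}\|D_XU\|^2-F.
\]
The right hand side is continuous in $s$. Integrating,
\[
J_{X,t}(v)=U(X,t)+\frac1{2\lambda}\int_t^T\|\lambda v(s)+D_XU(X(s),s)\|^2ds.
\]
Continuous controls are dense, so $V(X,t)\ge U(X,t)$. Since $D_XU$ is Lipschitz in $X$, Picard iteration solves the state equation with the feedback $v(s)=-D_XU(X(s),s)/\lambda$. The resulting control is continuous, and is adapted by Lemma \ref{lem:lift}; it gives equality. Every law is that of an $\cF^t$-measurable variable, so $U=V$ for $0<t<T$, and on $[0,T]$ by continuity.
\end{proof}

\section{THE MASTER EQUATION}

Let $\cU=D_XV$, and let $\cH_T$ be the subspace of $\cF^T$-measurable elements of $\cH$. The gradient of $((D_X\cU(X,t)\sigma N,\sigma N))$ is taken in $\cH_T$, so that $X$ stays independent of $N$.

\begin{theorem}
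Assume {\rm(A1)--(A3)}, and that $F$ and $F_T$ have third derivatives which are bounded and $\delta$-H\"older in operator norm. Then, for $X\in\cH_T$, the following derivatives exist and
\[
\frac{\partial\cU}{\partial t}+\frac12D_X((D_X\cU\,\sigma N,\sigma N))-\frac1\lambda D_X\cU\;\cU+DF(X)=0,\qquad\cU(X,T)=DF_T(X).
\]
Moreover, $\partial\cU/\partial t$ is $\sigma(X)$-measurable, has norm at most $C(1+\|X\|)$, and satisfies \eqref{eq:holder} on $\cH_T$.
\end{theorem}

\begin{proof}
The embedding argument of Lemma \ref{lem:lift} carries the third derivatives to the product space. So (i) and (ii) hold for $\Phi=\Phi^{F_T}$ with one more derivative. Differentiating \eqref{eq:schur} expresses $D^3M$ as a finite sum of products of $\Phi_{aa}^{-1}$ and blocks of $D^2\Phi$ and $D^3\Phi$. With the two choices of $p$ made in Proposition \ref{prop:reg}, it follows that $D_X^3V$ is bounded and satisfies \eqref{eq:holder}.

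Hence $\cB V(\cdot,t)$ is differentiable on $\cH_T$. The variables $\cU$, $DF(X)$ and $D_X\cU\;\cU=\frac{d}{d\epsilon}\cU(X+\epsilon\,\cU,t)|_{\epsilon=0}$ are $\sigma(X)$-measurable by Lemma \ref{lem:lift}, so they lie in $\cH_T$. The gradient of $\cB V$ is therefore
\[
\frac12D_X((D_X\cU\,\sigma N,\sigma N))-\frac1\lambda D_X\cU\;\cU+DF(X).
\]
It satisfies \eqref{eq:holder} and has norm at most $C(1+\|X\|)$. We may thus differentiate \eqref{eq:integral} in $X$ under the integral sign, and then in $t$. Finally, $\partial\cU/\partial t$ is a limit of $\sigma(X)$-measurable difference quotients.
\end{proof}

\appendix
\section{Measurability of the gradient implies law invariance}\label{app}

The following lemma is needed only if the measurability assumption \cite[(4.4)]{BGY} is taken in place of (A3).

\begin{lem}
If $G\in\cC$ and $DG(Y)$ is $\sigma(Y)$-measurable for every $Y\in\cH$, then $G$ is law invariant.
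\end{lem}

\begin{proof}
Let $X$ and $X'$ have the same law. By continuity of $G$, we may assume that they take finitely many values, each with positive probability. Since $\Omega$ is atomless, we can split the atoms of $\sigma(X,X')$ to obtain a variable independent of $(X,X')$ with any prescribed finitely supported law. Comparing $X$ and $X'$ with an independent third copy, we may assume that they are independent.

For $k\ge2$, let $K$ be uniform on $\{1,\dots,k\}$ and independent of $(X,X')$. Let $X_j$ equal $X'$ on $\{K\le j\}$ and $X$ elsewhere. Then $X_0=X$, $X_k=X'$, and $\Delta_j=X_j-X_{j-1}=(X'-X)1_{\{K=j\}}$ has norm $O(k^{-1/2})$. Write $DG(X_j)=g_j(X_j)$. For each value $x$ of $X$, the event $\{X_j=X_{j-1}=x\}$ has probability at least $\frac12\mathbb P(X=x)$. Since $DG$ is Lipschitz, $|g_j(x)-g_{j-1}(x)|=O(k^{-1/2})$, uniformly in $j$. The trapezoidal rule and \eqref{eq:class} now give
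\begin{align*}
G(X_j)-G(X_{j-1})&=\tfrac12((DG(X_j)+DG(X_{j-1}),\Delta_j))+O(\|\Delta_j\|^{2+\delta})\\
&=\tfrac1{2k}\,\E\big[(g_j(X')+g_j(X))\cdot(X'-X)\big]+O(k^{-1-\delta/2}).
\end{align*}
The expectation vanishes, because exchanging $X$ and $X'$ changes its sign. Summing over $j$ gives $G(X')-G(X)=O(k^{-\delta/2})$, and we let $k\to\infty$.
\end{proof}

\end{document}
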